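\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}

\def \R {\mathbb R}
\def \A {\mathcal A}
\def \LS {\theta^{LS}}

\begin{document}

\begin{frontmatter}
\runtitle{A short proof for permutation confidence sets}

\title{A Short Proof of the Structure Theorem for Permutation
Based Confidence Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Permuting the residuals of a linear regression problem gives
confidence sets of exact level whenever the noise is exchangeable.
A theorem of Kolumb\'an, Vajk and Schoukens states that these sets
are connected, contain the least squares estimate and are bounded
if the input is sufficiently exciting. This paper derives the
structure of the sets from one application of the triangle
inequality. On the way to the least squares estimate, the square
root of the unperturbed performance measure falls at least as fast
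as that of any perturbed one, so an accepted model stays accepted.
No convexity argument and no decomposition of the confidence set
is needed, and ties are covered by the same inequality. It is also
shown that the original statement needs a proviso on ties and on
the accepted orderings, and that the proof covers every choice of
orderings for which the statement is true.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A parameter estimate is of limited use without a statement about
its accuracy. For short data records such a statement cannot be
based on asymptotic theory. The method of sign-perturbed sums
(SPS) \cite{Csaji2015} and the wider family of perturbed datasets
methods \cite{Kolumban2015} instead compare the measured data with
randomly perturbed copies, and reach an exact confidence level at
every sample size. Their confidence sets are given only through a
membership test, so the shape of these sets has to be established
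separately.

For permuted residuals in linear regression this is done by the
main theorem of Kolumb\'an, Vajk and Schoukens
\cite[Section~3.2]{Kolumban2015}. Their proof expands the
performance measures as quadratic functions and shows that the
unperturbed one minus a perturbed one has a positive semidefinite
Hessian. This makes the sets of level $1/2$ convex, and the other
sets are assembled from them by intersections and unions.
Cs\'aji, Campi and Weyer \cite[Theorem~2]{Csaji2015} also go
through convex sets, intersections and unions to prove that SPS
regions are star convex around the least squares estimate. They
add a separate argument for the strict inequalities that tie
breaking produces. Car\`e \cite{Care2022} gives a more practical
form of the condition for the boundedness of SPS regions.

The proof given here removes these intermediate steps. It takes
square roots of the performance measures and follows them along a
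line segment, where a one line inequality yields both
connectedness and boundedness. The closest earlier idea is that of
Olsen \cite{Olsen2021}, who builds permutation intervals for a
scalar parameter from the monotonicity of the difference between
the unpermuted and a permuted statistic. For simple regression he
compares two slopes by the Cauchy--Schwarz inequality.
Lemma~\ref{lem:Segment} below is a vector counterpart of this
comparison. Monotone $p$-values for a single coefficient appear
also in \cite{Panarotto2026}, and a norm estimate similar to our
boundedness step is used for large samples in the consistency
proof of \cite{Szentpeteri2024}. The exact confidence level is
obtained by the standard group argument \cite{Hemerik2018}, which
is included for completeness and is not new.

Section~\ref{sec:Method} recalls the method.
Section~\ref{sec:Structure} contains the theorem and its complete
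proof. Read literally, the statement in \cite{Kolumban2015} fails
for some ties and some choices of accepted orderings. The examples
in Section~\ref{sec:Examples}, which are not part of the proof,
show that the provisos added here cannot be avoided.
Section~\ref{sec:Conc} closes the paper.

\section{Permuted Datasets}
\label{sec:Method}

The data are generated by
\begin{equation}
Y = X^T \theta^* + N,
\end{equation}
where $X \in \R^{n_\theta \times n}$ is deterministic, $XX^T$ is
invertible and the noise $N \in \R^n$ is exchangeable: $PN$ has
the distribution of $N$ for every permutation matrix $P$. We write
\[
N(\theta) = Y - X^T\theta, \qquad \LS = [XX^T]^{-1}XY
\]
for the residuals and the least squares estimate. The matrix
$H = X^T[XX^T]^{-1}X$ is the orthogonal projection onto the range
of $X^T$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Building blocks of the method}

Fix integers $m \geq 2$ and $0 < r < m!$, and let $\alpha = r/m!$.
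The setup $\Gamma$ of \cite{Kolumban2015} consists of
$n \times n$ permutation matrices $P_1 = I, P_2, \ldots, P_m$ and
a permutation $\pi$ of $1, \ldots, m$. Here $P_2, \ldots, P_m$ and
$\pi$ are uniformly distributed, and independent of each other and
of $N$.

\textit{i. Perturbed datasets:} The $i$th dataset has input $X$
and output $X^T\theta + P_iN(\theta)$.

\textit{ii. Performance measure:} On this dataset the model
$\theta$ receives the value
\[
Z_i(\theta) = N(\theta)^T P_i^T H P_i N(\theta)
            = \|HP_iN(\theta)\|^2 .
\]

\textit{iii. Ordering:} $O(\theta)$ lists the indices
$1, \ldots, m$ by decreasing $Z_i(\theta)$, and tied indices keep
the order they have in $\pi$. Let $B(\theta)$ be the set of
indices listed before $1$.

\textit{iv. Accepted orderings:} A set $\A$ of $r$ orderings is
selected in decreasing order of the position of $1$. The
confidence set is
\[
C = \{\theta \in \R^{n_\theta} : O(\theta) \in \A\}.
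\]

\subsection{Considerations for the accepted orderings}

Each position of $1$ accounts for $(m-1)!$ orderings. At the usual
levels $\alpha = 1 - q/m$, $q = 1, \ldots, m-1$, the test
therefore accepts $\theta$ exactly when $|B(\theta)| \geq q$. At
other levels only some of the orderings belonging to the last
position used are accepted, and the rule does not say which.

We call $\A$ \emph{regular} if orderings with the same set of
indices before $1$ are accepted or rejected together. This is
automatic at the levels $1 - q/m$. It is also implicit in the
proof in \cite{Kolumban2015}, since membership in a union of
intersections of the level $1/2$ sets depends only on $B(\theta)$.
For regular $\A$ we have $1/m \leq \alpha \leq 1 - 1/m$ and
\begin{equation}
\label{eq:Mono}
\theta \in C, \ B(\theta) \subseteq B(\theta')
\quad \Rightarrow \quad \theta' \in C,
\end{equation}
because either the two sets are equal or $1$ stands later in
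$O(\theta')$ than in $O(\theta)$.

\section{Structure of the Confidence Sets}
\label{sec:Structure}

\begin{defn}[Sufficient excitation \cite{Kolumban2015}]
The input $X$ is sufficiently exciting with respect to $P_i$ if
\[
Q_i = XX^T - XP_i^T H P_i X^T
\]
is positive definite.
\end{defn}

Since $Q_1 = 0$, this can be required only for $i \geq 2$.

\begin{thm}
\label{thm:Main}
We have $\mathbb{P}(\theta^* \in C) = \alpha$. The following hold
for every realization of $Y$ and $\Gamma$.
\begin{enumerate}
\item[a)] If $\A$ is regular, then $C$ contains the segment from
each of its points to $\LS$. In particular, $C$ is connected, and
it contains $\LS$ unless it is empty.
\item[b)] If $\alpha \geq 1/m$, then only a tie can exclude $\LS$:
we have $\LS \in C$ if $Z_i(\LS) > 0$ for all $i \geq 2$, and also
if $1$ is last in $\pi$.
\item[c)] If $\alpha \leq 1 - 1/m$ and $X$ is sufficiently
exciting with respect to $P_2, \ldots, P_m$, then $C$ is bounded.
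\end{enumerate}
\end{thm}

All three parts apply to every regular $\A$. The proof in
\cite{Kolumban2015} counts a tie in favour of the tested model,
which corresponds to $1$ being last in $\pi$. In that case the
conclusions stated there hold word for word.

The structural claims rest on one inequality for the square roots
$z_i(\theta) = \|HP_iN(\theta)\|$, which are ordered in the same
way as the values $Z_i(\theta)$.

\begin{lem}
\label{lem:Segment}
Let $\theta'$ lie on the segment from $\theta$ to $\LS$ and let
$v = X^T(\theta - \theta')$. Then for every $i$
\begin{equation}
\label{eq:Key}
z_i(\theta) - z_i(\theta') \leq \|HP_iv\| \leq \|v\|
= z_1(\theta) - z_1(\theta').
\end{equation}
\end{lem}

\begin{pf*}{Proof.}
As $N(\theta) = N(\theta') - v$, the first step is the triangle
inequality. The second holds because neither a permutation nor an
orthogonal projection increases the norm. Finally, $HY = X^T\LS$
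gives
\begin{equation}
\label{eq:Distance}
z_1(\theta) = \|X^T(\theta - \LS)\|,
\end{equation}
and lengths add along a segment. \qed
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:Main}.}
\textit{Confidence level.} The ordering $O(\theta^*)$ is
determined by the $m$ pairs $(P_iN, \tau_i)$, where $\tau_i$ is
the position of $i$ in $\pi$. Let $P_0$ be a uniform permutation
matrix independent of $(N, \Gamma)$. By exchangeability we may
replace $N$ with $P_0N$ without changing the distribution of
$O(\theta^*)$. The map
\[
(P_0, P_2, \ldots, P_m) \mapsto (P_0, P_2P_0, \ldots, P_mP_0)
\]
is a bijection on $m$-tuples of permutation matrices, so
$P_1P_0, \ldots, P_mP_0$ are uniform and independent of each other
and of $(N, \pi)$. Relabelling the indices therefore preserves the
joint distribution of the pairs $(P_iP_0N, \tau_i)$. Hence all
$m!$ orderings are equally likely, and
$\mathbb{P}(\theta^* \in C) = r/m!$.

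\textit{a)} Let $\theta \in C$ and let $\theta'$ lie on the
segment from $\theta$ to $\LS$. By (\ref{eq:Key}), each difference
$z_i - z_1$ is at least as large at $\theta'$ as at $\theta$. Ties
are resolved by the same $\pi$ at both points, so
$B(\theta) \subseteq B(\theta')$, and $\theta' \in C$ by
(\ref{eq:Mono}).

\textit{b)} By (\ref{eq:Distance}), $z_1(\LS) = 0$. Under either
condition $1$ is thus last in $O(\LS)$, and all such orderings are
accepted when $\alpha \geq 1/m$.

\textit{c)} For $i \geq 2$ let $\rho_i$ be the maximum of
$\|HP_iu\|$ over unit vectors $u = X^T\delta$. At a maximizer
$1 - \rho_i^2 = \delta^TQ_i\delta > 0$, so $\rho_i < 1$. Let
$\theta \in C$. As $\alpha \leq 1 - 1/m$, no accepted ordering
starts with $1$, so $z_1(\theta) \leq z_i(\theta)$ for some
$i \geq 2$. Now (\ref{eq:Key}) with $\theta' = \LS$ gives
\[
\|v\| = z_1(\theta) \leq z_i(\theta)
\leq z_i(\LS) + \rho_i\|v\| .
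\]
Hence
\[
\|X^T(\theta - \LS)\| \leq
\max_{i \geq 2} \frac{z_i(\LS)}{1 - \rho_i},
\]
which bounds $C$ because $X^T$ is injective. \qed
\end{pf*}

Parts a)--c) use only that $P_1 = I$ and that the matrices $P_i$
do not increase the norm. With diagonal sign matrices in their
place, the same lines prove the star convexity of the SPS regions
of \cite{Csaji2015}, as well as their boundedness when the
corresponding matrices $Q_i$ are positive definite.

\section{Necessity of the Conditions}
\label{sec:Examples}

The statement in \cite{Kolumban2015} allows any $r$ and makes no
exception for ties. We now show that it does not hold in that
generality.

Ties can exclude the least squares estimate for any input. If
$N = 0$, then every $Z_i$ vanishes at $\LS$. Thus $O(\LS) = \pi$,
which is rejected with probability $1 - \alpha$. The conditions on
$\A$ are needed even if $Z_1(\LS)$ is not involved in a tie.

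\begin{prop}
\label{prop:Sharp}
In each of the following cases there are data with $n_\theta = 1$
and permutations, with $Q_i > 0$ and $Z_i(\LS) > 0$ for all
$i \geq 2$, for which the stated failure occurs for every $\pi$.
\begin{enumerate}
\item[a)] If $\A$ is not regular: $C$ is nonempty, and it is
disconnected or misses $\LS$.
\item[b)] If $\alpha < 1/m$: $C$ misses $\LS$.
\item[c)] If $\alpha > 1 - 1/m$: $C$ is unbounded.
\end{enumerate}
\end{prop}

\begin{pf*}{Proof.}
Take $n = m + 2$, positive numbers $y_2, \ldots, y_m$ and
\[
X = [1 \ \ 1 \ \ 0 \ \cdots \ 0], \quad
Y = [0 \ \ 0 \ \ 0 \ \ y_2 \ \cdots \ y_m]^T .
\]
Then $\LS = 0$, and $w_i = \sqrt{2}\,z_i$ is the absolute value of
the sum of the first two entries of $P_iN(\theta)$. In particular
$w_1 = 2|\theta|$. For $i \geq 2$ we use two kinds of
permutations. The first kind moves entries $3$ and $i+2$ to the
first two places, giving $w_i = y_i$ and $Q_i = 2$. The second
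kind moves entries $1$ and $i+2$ there, giving
$w_i = |y_i - \theta|$ and $Q_i = 3/2$.

With permutations of the first kind only, distinct values $y_i$
keep the indices $2, \ldots, m$ in any fixed order we like. The
index $1$ is last at $\theta = 0$ and first for large $|\theta|$.
In case b) some ordering with $1$ last is rejected, and in case c)
some ordering with $1$ first is accepted. Choosing the $y_i$
accordingly proves these two claims.

For a), note that two orderings with the same set of indices
before $1$ are linked by a sequence of swaps of neighbours other
than $1$. So there is an accepted ordering $o$ in which some
$k \neq 1$ immediately precedes some $j \neq 1$, and which becomes
rejected when these two are swapped. Choose positive numbers
$c_1, \ldots, c_m$ with $c_1 = 2$ that decrease strictly along
$o$, except that $c_k = c_j$. Use the second kind of permutation
for $j$, with $y_j = c_j + 1$, and the first kind for the other
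$i \geq 2$, with $y_i = c_i$. Then $w_i(1) = c_i$ for all $i$. For
small $\varepsilon > 0$ we get $O(1 + \varepsilon) = o$, while
$O(1 - \varepsilon)$ is the swapped ordering. Thus $C$ contains
$1 + \varepsilon$ but not $1 - \varepsilon$, and it cannot be a
connected set containing $0$. \qed
\end{pf*}

These data occur with positive probability under exchangeable
noise, for instance if $\theta^* = 0$ and $N$ is a uniformly
random rearrangement of the entries listed for $Y$.

As a concrete case, let $m = 3$ and $r = 5$, with $(1,2,3)$ the
only rejected ordering. For $w_1 = 2|\theta|$,
$w_2 = |2 - \theta|$ and $w_3 = 1$ we obtain, up to endpoints,
\[
C = [-2, \, 2/3] \cup [1, \, 3].
\]
The only other admissible choice of five orderings fails in the
same way after exchanging the indices $2$ and $3$.

\section{Concluding Remarks}
\label{sec:Conc}

The square root of the unperturbed performance measure is a
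distance from the least squares estimate, and the square roots of
the perturbed measures are $1$-Lipschitz in the same distance.
This makes the confidence set star convex. Sufficient excitation
says that their Lipschitz constants are smaller than one, which
makes the set bounded.

By Theorem~\ref{thm:Main} and Proposition~\ref{prop:Sharp}, the
regular acceptance rules are exactly those for which a nonempty
confidence set is always connected and contains the least squares
estimate. Selecting orderings one by one refines the available
levels from multiples of $1/m$ to multiples of $1/m!$, but it can
destroy this structure. Increasing $m$ is the safe alternative,
since every rational level in $(0,1)$ has the form $1 - q/m$.

\begin{thebibliography}{9}

\bibitem{Care2022}
A.~Car\`e.
\newblock A simple condition for the boundedness of
Sign-Perturbed-Sums (SPS) confidence regions.
\newblock {\em Automatica}, 139:110150, 2022.

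\bibitem{Csaji2015}
B.~Cs. Cs\'aji, M.~C. Campi, and E.~Weyer.
\newblock Sign-Perturbed Sums: A new system identification
approach for constructing exact non-asymptotic confidence regions
in linear regression models.
\newblock {\em IEEE Transactions on Signal Processing},
63(1):169--181, 2015.

\bibitem{Hemerik2018}
J.~Hemerik and J.~Goeman.
\newblock Exact testing with random permutations.
\newblock {\em TEST}, 27(4):811--825, 2018.

\bibitem{Kolumban2015}
S.~Kolumb\'an, I.~Vajk, and J.~Schoukens.
\newblock Perturbed datasets methods for hypothesis testing and
structure of corresponding confidence sets.
\newblock {\em Automatica}, 51:326--331, 2015.
\newblock Cited as in arXiv:1412.2352.

\bibitem{Olsen2021}
N.~L. Olsen.
\newblock Confidence regions for univariate and multivariate data
using permutation tests.
\newblock arXiv:2111.14966, 2021.

\bibitem{Panarotto2026}
A.~Panarotto, R.~De~Santis, and L.~Finos.
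\newblock Robust confidence intervals for generalized linear
models.
\newblock arXiv:2605.03060, 2026.

\bibitem{Szentpeteri2024}
Sz. Szentp\'eteri and B.~Cs. Cs\'aji.
\newblock Finite-sample identification of linear regression models
with residual-permuted sums.
\newblock arXiv:2406.05440, 2024.

\end{thebibliography}

\end{document}
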